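\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\mm}{\mathfrak{m}}

\title{A SHARP UNCERTAINTY PRINCIPLE IN PRIME LENGTH AND THE LIMITS OF PHASE RETRIEVAL FROM SHORT-TIME FOURIER TRANSFORM MAGNITUDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which windows allow every periodic signal of length $N$ to be recovered, up to global phase, from the noise-free magnitude of its fully sampled short-time Fourier transform (STFT). The least-squares (LS) method of Bendory and Eldar requires all $N^2$ values of the window's ambiguity function to be non-zero. We prove that when $N$ is an odd prime, any method requires at least $N(N+1)/2$ of them. The proof rests on a sharp uncertainty principle: for such $N$, an STFT either vanishes on an entire line of the time-frequency plane or has at most $N(N-1)/2$ zeros. For phase retrieval, this bound on the number of zeros is tight within a factor of two: for every prime $N\geq5$ we give a window with $(N^2-1)/4$ zeros that determines all signals. The bound does not extend to arbitrary lengths. For infinitely many composite $N$, a window with only $O(N^{5/3})$ non-zero ambiguity values suffices.
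\end{abstract}

\section{Introduction}\label{sec:intro}

In ptychography and in speech processing, one records the magnitude of a short-time Fourier transform (STFT) and loses its phase. Whether the signal is still determined depends on the window. A survey of this and related \emph{phase retrieval} problems can be found in \cite{grohs}.

Recovery guarantees for this problem are of two kinds. The first restricts the signal, for instance to be non-vanishing, and asks little of the window \cite{eldar,jaganathan}. The second covers all signals and restricts the window instead. In \cite{bendory}, Bendory and Eldar rewrote the measurements as $N$ circulant linear systems of size $N\times N$, and showed that a least-squares (LS) algorithm recovers any signal if all of them are invertible. The same condition appears in \cite{bojarovska}. The $N^2$ eigenvalues of these systems are, up to conjugation, the values of the ambiguity function of the window. We call the number of non-zero values the \emph{rank} of the window. A signal has only $2N-1$ real degrees of freedom, so one may hope that a rank far below $N^2$ is enough.

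Some zeros are known to be harmless. In \cite{bartusel}, Bartusel asked how many can be allowed. He proved that recovery remains possible if they are confined to a certain square, which covers about a ninth of the time-frequency plane, or a quarter for prime $N$. His explicit windows have $4$ and $16$ zeros. A continuous counterpart is studied in \cite{dedios}.

Less is known about necessary conditions. None of the circulant systems may be zero \cite{bojarovska}. A non-zero STFT has at least $N$ non-zero entries \cite{krahmer}, and the cases of equality are known \cite{nicola}. In \cite{goldberger}, the authors characterized the windows of rank $N$ and found a gap in the possible ranks just above $N$ when $N$ is an odd prime. For prime $N$, one can also apply Tao's uncertainty principle \cite{tao} to each time shift separately, as in \cite{krahmer}. This gives nothing new when the window and its discrete Fourier transform (DFT) have no zero entries. We are not aware of an earlier lower bound of order $N^2$ that covers all windows which do phase retrieval.

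In this paper we prove such a bound for odd prime $N$. Theorem \ref{th:main} states that an STFT which vanishes on no line has at least $N(N+1)/2$ non-zero entries, and this number is attained. Consequently, more than half of the conditions imposed by the LS algorithm are needed by any algorithm that recovers all signals. The theorem also describes the windows of smaller rank: each is a short combination of spikes, or of chirps with a common rate. The proof starts from the reduction modulo a prime used in the proofs of Chebotar\"ev's theorem in \cite{tao,frenkel}. The new step is to reduce all time shifts together, on a $p$-adic disc whose radius is adapted to the given vectors.

We complement the lower bound with two families of windows that determine all signals. In the first, $N\geq5$ is prime and the ambiguity function has $(N^2-1)/4$ zeros. In the second, $N$ is a product of three coprime factors and the rank can be as small as $O(N^{5/3})$.

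Section \ref{sec:formulation} sets up the problem. Section \ref{sec:prime} presents the uncertainty principle, its consequences and its proof. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} lists the questions that remain open.

\section{Problem Formulation}\label{sec:formulation}

Vectors in $\C^N$ are indexed by $\Z_N$, and $\omega=e^{-2\pi j/N}$. The STFT of $\bu$ with window $\bv$ is
\begin{equation}\label{eq:stft}
\A_{\bu,\bv}[\ell,k]=\sum_{n=0}^{N-1}\bu[n]\,\overline{\bv[n-\ell]}\,\omega^{kn},\qquad \ell,k\in\Z_N.
\end{equation}
This is the maximally overlapping STFT of \cite{bendory}, with the window reversed and conjugated. The \emph{ambiguity function} of $\bu$ is $\A_\bu=\A_{\bu,\bu}$. We call a window $\bg$ \emph{injective} if $|\A_{\bx,\bg}|$ determines every $\bx\in\C^N$ up to global phase.

Following \cite{bendory}, we transform the measurements in the frequency variable:
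\begin{equation*}
\mathbf{z}_\ell[m]:=\frac1N\sum_{k=0}^{N-1}|\A_{\bx,\bg}[m,k]|^2\omega^{-k\ell}
=\sum_{n=0}^{N-1}\bx[n]\overline{\bx[n-\ell]}\;\overline{\bg[n-m]}\,\bg[n-m-\ell].
\end{equation*}
Thus $\mathbf{z}_\ell=\mathbf{G}_\ell\bx_\ell$, where $\bx_\ell[n]=\bx[n]\overline{\bx[n-\ell]}$ and $\mathbf{G}_\ell$ is circulant. A DFT in $m$ gives
\begin{equation}\label{eq:relation}
\sum_{m=0}^{N-1}\mathbf{z}_\ell[m]\,\omega^{km}=\A_\bx[\ell,k]\,\overline{\A_\bg[\ell,k]}.
\end{equation}
The measurements are therefore equivalent to the values of $\A_\bx$ on the support of $\A_\bg$. The rank of the window is
\begin{equation*}
R(\bg)=|\operatorname{supp}\A_\bg|=\sum_{\ell=0}^{N-1}\operatorname{rank}\mathbf{G}_\ell .
\end{equation*}
The LS algorithm requires $R(\bg)=N^2$. Our aim is to bound $R(\bg)$ from below over all injective windows.

We need some more notation for the case that $N=p$ is an odd prime. A \emph{line} in $\Z_p^2$ is either a \emph{row} $\{\ell=b\}$ or a set $\{k=2s\ell+b\}$, where $s,b\in\Z_p$. The coefficients of $\bu$ in the \emph{chirp basis} of rate $s$ are
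\begin{equation*}
\bu'[b]=p^{-1/2}\sum_n\bu[n]\omega^{sn^2+bn}.
\end{equation*}
Substituting in (\ref{eq:stft}) and summing over $b$ yields
\begin{equation}\label{eq:chirp}
\A_{\bu',\bv'}[\ell,k]=\omega^{k\ell-sk^2}\A_{\bu,\bv}[-k,\ell-2sk].
\end{equation}
Hence, up to roots of unity, this change of basis permutes the entries of the STFT. It maps lines to lines, and the lines of slope $2s$ to rows.

We also use Tao's theorem \cite{tao}: for any prime $p$, a non-zero $\bu\in\C^p$ and its DFT $\hat\bu$ satisfy
\begin{equation}\label{eq:tao}
|\operatorname{supp}\bu|+|\operatorname{supp}\hat\bu|\geq p+1 .
\end{equation}

\section{Lower Bounds for Prime Length}\label{sec:prime}

Throughout this section, $N=p$ is an odd prime.

\subsection{The Uncertainty Principle and Its Consequences}

\begin{theorem}\label{th:main}
Let $p$ be an odd prime and let $\bu,\bv\in\C^p$. If there is no line on which $\A_{\bu,\bv}$ vanishes identically, then $\A_{\bu,\bv}$ has at most $p(p-1)/2$ zeros.
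\end{theorem}

The proof occupies Sections \ref{sec:reduction}--\ref{sec:proof}. Section \ref{sec:equality} shows that the bound is attained for every odd prime. We first derive the consequence for phase retrieval.

\begin{corollary}\label{cor:pr}
If $p$ is an odd prime, then every injective window $\bg\in\C^p$ has $R(\bg)\geq p(p+1)/2$.
\end{corollary}
\begin{proof}
Let $\bg\neq0$ have smaller rank. By Theorem \ref{th:main}, $\A_\bg$ vanishes on a line. Expressing both the signal and the window in a chirp basis does not affect injectivity, by (\ref{eq:chirp}). We may therefore assume that the line is a row $\ell$, and $\ell\neq0$ because $\A_\bg[0,0]=\|\bg\|_2^2$. We now argue as in \cite{bojarovska}. We have $\bg[n]\overline{\bg[n-\ell]}=0$ for all $n$, so no shift of $\bg$ is non-zero at both $0$ and $\ell$. Hence $\delta_0+\delta_\ell$ and $\delta_0-\delta_\ell$ have the same STFT magnitude.
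\end{proof}

The next corollary extends the description of low-rank windows in \cite{goldberger} to all ranks below $p(p+1)/2$.

\begin{corollary}\label{cor:structure}
Let $p$ be an odd prime and let $\bg\in\C^p$ satisfy $0<R(\bg)<p(p+1)/2$. Then there is an odd integer $m<p$ such that:
\begin{enumerate}
\item $\bg$ has at most $(m+1)/2$ non-zero coefficients in the standard basis or in one of the chirp bases.
\item $mp-(m-1)^2/4\leq R(\bg)\leq mp$. In particular, $m<4R(\bg)/(3p)$.
\end{enumerate}
\end{corollary}
\begin{proof}
As before, pass to a basis in which a row of $\A_\bg$ vanishes, and let $D$ be the support of $\bg$ in that basis. The non-zero rows are indexed by $D-D$. This set is symmetric and contains $0$, so its size $m<p$ is odd. The Cauchy--Davenport inequality $|D-D|\geq\min(p,2|D|-1)$ gives the first claim. By (\ref{eq:tao}), a row $\ell\in D-D$ has at most $|D\cap(D+\ell)|-1$ zeros. These numbers sum to $|D|^2-m\leq(m-1)^2/4$.
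\end{proof}

Thus every non-zero rank below $p(p+1)/2$ lies in $\{p\}\cup[3p-1,3p]\cup[5p-4,5p]\cup\cdots$.

\subsection{Reduction Modulo $p$}\label{sec:reduction}

Fix an extension $|\cdot|_p$ of the $p$-adic absolute value from $\mathbb{Q}$ to $\C$. A number $c$ is \emph{integral} if $|c|_p\leq1$. The integral numbers modulo those with $|c|_p<1$ form a field $\K$ of characteristic $p$. We write $\tilde c\in\K$ for the \emph{reduction} of $c$, and use the same terms coefficientwise for vectors and polynomials. Since $t^p-1=(t-1)^p$ over $\K$, we have $\tilde\omega=1$. It follows that $(\omega^k-1)/(\omega-1)=1+\dots+\omega^{k-1}$ reduces to $k$. We will use repeatedly that division by a monic integral polynomial preserves integrality.

Put $\bw=\bar\bv$ and
\begin{equation*}
f_\ell(t)=\sum_{n=0}^{p-1}\bu[n]\bw[n-\ell]\,t^n,
\end{equation*}
so that $\A_{\bu,\bv}[\ell,k]=f_\ell(\omega^k)$. Let $z_\ell$ be the number of zeros in row $\ell$. We examine all the $f_\ell$ on one disc around $t=1$ that contains the $p$th roots of unity. For $P\in\K[X,Y]$ and $\epsilon\in\{0,1\}$, let
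\begin{equation*}
\nu_\epsilon(P)=\dim_\K\K[X,Y]/(P,\;X^p-X,\;Y^p-\epsilon Y).
\end{equation*}

\begin{lemma}\label{lem:reduce}
Let either $\gamma=\omega-1$ and $\epsilon=1$, or $|\omega-1|_p<|\gamma|_p<1$ and $\epsilon=0$. Suppose that all the polynomials $F_\ell(Y)=f_\ell(1+\gamma Y)$ are integral. Let $P\in\K[X,Y]$ be the polynomial of degree less than $p$ in each variable with $P(\ell,Y)=\tilde F_\ell(Y)$ for all $\ell\in\Z_p$. Then:
\begin{enumerate}
\item $\sum_\ell z_\ell\leq\nu_\epsilon(P)$.
\item $P$ and its partial derivatives of all orders span a space of dimension at most $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The numbers $y_k=(\omega^k-1)/\gamma$ are integral and reduce to $\epsilon k$. Hence the monic polynomial
\begin{equation*}
Q(Y)=\prod_{k}(Y-y_k)=\gamma^{-p}\big((1+\gamma Y)^p-1\big)
\end{equation*}
reduces to $Y^p-\epsilon Y$. The product of $Y-y_k$ over the zeros of row $\ell$ divides both $F_\ell$ and $Q$. Its reduction has degree $z_\ell$ and divides both $P(\ell,Y)$ and $Y^p-\epsilon Y$. Therefore
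\begin{equation*}
z_\ell\leq\dim_\K\K[Y]/(P(\ell,Y),\,Y^p-\epsilon Y).
\end{equation*}
By the Chinese remainder theorem, the right-hand sides sum to $\nu_\epsilon(P)$.

For the second claim, fix $\bw$ and let $\bu$ range over $\C^p$. The tuples $(F_\ell)_\ell$ form a complex vector space $\mathcal{V}$ of dimension at most $p$. The polynomials $P$ obtained from its integral members form a space $\tilde{\mathcal V}$ over $\K$. A linear dependence between integral tuples can be scaled so that its largest coefficient is $1$, and it then survives reduction. Hence $\dim\tilde{\mathcal V}\leq p$. It remains to show that $\tilde{\mathcal V}$ is closed under differentiation.

Replacing $\bu[n]$ by $\bu[n-1]$ replaces $f_\ell$ by $tf_{\ell-1}$ modulo $t^p-1$, and hence $F_\ell$ by $(1+\gamma Y)F_{\ell-1}$ modulo $Q$. This preserves integrality. Since $\tilde\gamma=0$, it acts on $\tilde{\mathcal V}$ as $P\mapsto P(X-1,Y)$.

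Replacing $\bu[n]$ by $\omega^n\bu[n]$ replaces $f_\ell(t)$ by $f_\ell(\omega t)$. With $\eta=(\omega-1)/\gamma$, it follows that $\mathcal V$ is closed under
\begin{equation*}
F_\ell(Y)\longmapsto\frac{F_\ell\big(Y+\eta(1+\gamma Y)\big)-F_\ell(Y)}{\eta}.
\end{equation*}
By the binomial theorem, this map preserves integrality. If $\epsilon=0$, then $\tilde\eta=0$ and the map reduces to $\partial_Y$. If $\epsilon=1$, then $\eta=1$ and it reduces to the forward difference in $Y$.

Finally, on polynomials of degree less than $p$, the derivative is expressed through the forward difference $\Delta$ as $\sum_{i=1}^{p-1}(-1)^{i-1}\Delta^i/i$. So in both cases $\tilde{\mathcal V}$ is closed under $\partial_X$ and $\partial_Y$.
\end{proof}

\subsection{Polynomials with Few Derivatives}

The next lemma bounds $\nu_\epsilon(P)$. It combines a count of standard monomials, known as the footprint bound \cite{geil}, with Macaulay's device of studying a polynomial through the differential operators that annihilate it.

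\begin{lemma}\label{lem:poly}
Let $P\in\K[X,Y]$ be non-zero and of degree less than $p$ in each variable. Suppose that $P$ and its partial derivatives of all orders span a space of dimension at most $p$. Then $\nu_\epsilon(P)\leq p(p-1)/2$, unless $P$ is a non-constant polynomial in $X$ alone, or in $Y-\epsilon cX$ alone for some $c\in\Z_p$.
\end{lemma}
\begin{proof}
Let $\lambda,\mu$ be independent linear forms in $X,Y$ such that $P$ has degree less than $p$ in each of them. Suppose that $\lambda^a\mu^b$ is the leading monomial of $P$ in some monomial order. The derivatives $\partial_\lambda^{a'}\partial_\mu^{b'}P$ with $a'\leq a$ and $b'\leq b$ are non-zero and have distinct leading monomials. Hence
\begin{equation}\label{eq:box}
(a+1)(b+1)\leq p .
\end{equation}
Applying this to a graded order in $X,Y$ shows that the total degree $d$ of $P$ is at most $p-1$. So (\ref{eq:box}) is available in all linear coordinates. If $d=0$, then $\nu_\epsilon(P)=0$, and we assume from now on that $d\geq1$.

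\emph{Choice of coordinates.} There are more than $d$ directions in $\K^2$, so the top homogeneous part of $P$ is non-zero in one of them. The derivative $\partial_1$ in this direction satisfies $\partial_1^dP\neq0$. Choose an independent directional derivative $\partial_2$ with $\partial_1^{d-1}\partial_2P=0$, which is a single linear condition. Let $\lambda,\mu$ be the coordinates for which $\partial_\lambda=\partial_1$ and $\partial_\mu=\partial_2$. We claim that
\begin{equation}\label{eq:half}
\deg_\mu P\leq(p-1)/2 .
\end{equation}

This is clear if $d\leq(p-1)/2$, so let $d\geq(p+1)/2$. Let $B$ be the algebra $\K[\partial_1,\partial_2]$ modulo the operators that annihilate $P$, and let $\mm=(\partial_1,\partial_2)\subset B$. Then $\dim B\leq p$, $\mm^{d+1}=0$ and $\dim\mm^d=1$. Since $\partial_1^d\neq0$, we have $\partial_1^i\notin\mm^{i+1}$ for $0\leq i\leq d$.

Let $n\in\{1,\dots,d\}$ be the smallest index with $\dim\mm^n/\mm^{n+1}=1$. Summing the dimensions of the quotients $\mm^i/\mm^{i+1}$ gives $p\geq(d+1)+(n-1)$. Thus $n\leq p-d\leq(p-1)/2$. By Nakayama's lemma, $\mm^n=\partial_1^nB$. Write $\partial_1^{n-1}\partial_2\equiv\kappa\partial_1^n$ modulo $\mm^{n+1}$, with $\kappa\in\K$. Multiplying by $\partial_1^{d-n}$ gives $\kappa=0$. Hence
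\begin{equation*}
\partial_2\mm^n=\partial_1(\partial_1^{n-1}\partial_2)B\subseteq\mm^{n+2},
\end{equation*}
and so $\partial_2\mm^i\subseteq\mm^{i+2}$ for every $i\geq n$. Starting from $\partial_2^n\in\mm^n$, we obtain
\begin{equation*}
\partial_2^{(p+1)/2}\in\mm^{p+1-n}\subseteq\mm^{d+1}=0 .
\end{equation*}
Since $d<p$, this proves (\ref{eq:half}).

\emph{Counting monomials.} Order the monomials by weight, giving $\lambda$ the weight $1$ and $\mu$ an irrational weight between $p-1$ and $p$. The leading monomial $\lambda^a\mu^b$ of $P$ then has $b=\deg_\mu P$. Write $\lambda=\alpha_1X+\alpha_2Y$. The ideal that defines $\nu_\epsilon(P)$ contains $\lambda^p-\lambda'$, where $\lambda'=\alpha_1^pX+\epsilon\alpha_2^pY$. Likewise it contains $\mu^p-\mu'$ for a linear form $\mu'$. The leading monomials of these two elements are $\lambda^p$ and $\mu^p$. The quotient is spanned by the monomials divisible by none of $\lambda^p$, $\mu^p$ and $\lambda^a\mu^b$, so
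\begin{equation}\label{eq:foot}
\nu_\epsilon(P)\leq p^2-(p-a)(p-b)\leq p(a+b).
\end{equation}

Suppose that $b\geq1$. If $a=0$, then $a+b\leq(p-1)/2$ by (\ref{eq:half}). If $a\geq1$, then $2(a+b)\leq(a+1)(b+1)\leq p$, which gives the same bound because $p$ is odd. In both cases (\ref{eq:foot}) completes the proof.

Suppose that $b=0$, so that $P$ is a polynomial in $\lambda$. If $\lambda'$ is not a multiple of $\lambda$, then the relation $\lambda^p=\lambda'$ expresses $\mu$ as a polynomial in $\lambda$. Hence $\nu_\epsilon(P)\leq d\leq p(p-1)/2$. Otherwise $\alpha_1\alpha_2(\alpha_1^{p-1}-\epsilon\alpha_2^{p-1})=0$. Then $\lambda$ is a multiple of $X$, or of $Y-\epsilon cX$ with $c\in\Z_p$, which is the stated exception.
\end{proof}

\subsection{The Disc of Radius One}

Lemma \ref{lem:reduce} does not cover $|\gamma|_p=1$, and in this case we count the zeros differently. Identify $\phi\in\K^p$ with $\phi(t)=\sum_{n=0}^{p-1}\phi[n]t^n$. We need three facts, for $0\leq z\leq p$.
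\begin{itemize}
\item[(a)] If an integral polynomial vanishes at $z$ of the $p$th roots of unity, then its reduction is divisible by $(t-1)^z$.
\item[(b)] $(t-1)^z$ divides $\phi$ if and only if $\sum_n\phi[n]H(n)=0$ for all polynomials $H$ over $\K$ of degree less than $z$. Indeed, the coefficient of $(t-1)^i$ in $\phi$ is $\sum_n\phi[n]\binom ni$.
\item[(c)] If a subspace of $\K^p$ of dimension $d\geq1$ consists of multiples of $(t-1)^z$, then the union of its supports has at least $z+d$ elements. For $d=1$ this follows from (b) by interpolation. In general, apply the case $d=1$ to a non-zero member that vanishes at $d-1$ points of the union.
\end{itemize}
Facts (a) and (c) with $d=1$ are the ingredients of Frenkel's proof \cite{frenkel} of (\ref{eq:tao}).

\begin{lemma}\label{lem:unit}
Suppose that $\bu$ and $\bw$ are integral, that no $f_\ell$ is the zero polynomial, and that $\beta[\ell]=\sum_n\tilde\bu[n]\tilde\bw[n-\ell]$ is non-zero for some $\ell$. Then for each $m=1,\dots,p$, at least $m$ rows satisfy $z_\ell<m$. In particular, $\sum_\ell z_\ell\leq p(p-1)/2$.
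\end{lemma}
\begin{proof}
Define $\mathcal C:\K^p\to\K^p$ by $(\mathcal C\phi)[\ell]=\sum_n\phi[n]\tilde\bw[n-\ell]$. This is multiplication by the non-zero element $\tilde\bw(t^{-1})$ of the ring $\K[t]/(t-1)^p$. That element is a unit times $(t-1)^r$ for some $0\leq r<p$. So the kernel of $\mathcal C$ has dimension $r$, and its image consists of multiples of $(t-1)^r$.

First let $m\leq r$. By (c), $\beta=\mathcal C\tilde\bu$ has more than $r$ non-zero entries. Each of them gives a row without zeros, since $f_\ell(\omega^k)$ reduces to $\beta[\ell]$. Next, if $m>|\operatorname{supp}\bu|$, then all rows satisfy $z_\ell<m$ by (\ref{eq:tao}).

It remains to treat $r<m\leq|\operatorname{supp}\bu|$. Sort the entries of $\bu$ by decreasing $|\cdot|_p$, and let $c\neq0$ be the $m$th one. Put
\begin{equation*}
E=\{n:|\bu[n]|_p>|c|_p\},\qquad E'=\{n:|\bu[n]|_p=|c|_p\},
\end{equation*}
so that $|E|<m\leq|E|+|E'|$. Let $\psi\in\K^p$ be zero on $E$ and equal to the reduction of $\bu[n]/c$ elsewhere. Its support is $E'$. Let $\K^E$ denote the vectors supported in $E$, and consider
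\begin{equation*}
U=\K^E\oplus\{H\psi:\ \deg H<m,\ H=0\text{ on }E\},
\end{equation*}
where $H\psi$ is the pointwise product. A polynomial of degree less than $m$ that vanishes on $E\cup E'$ is zero, so $\dim U=m$. Thus $\dim\mathcal CU\geq m-r\geq1$. By (c), the union of the supports of $\mathcal CU$ has at least $m$ elements. We show that $z_\ell<m$ for each $\ell$ in this union.

Suppose that some coefficient of $f_\ell$ is larger than $c$ in $|\cdot|_p$. After division by its largest coefficient, $f_\ell$ has a non-zero reduction supported in $E$. By (a) and (c), $z_\ell<|E|<m$.

Otherwise $f_\ell/c$ is integral, and we denote its reduction by $\phi$. In this case $\tilde\bw[n-\ell]=0$ for $n\in E$, so every vector in $\mathcal C\K^E$ vanishes at $\ell$. Hence some $H$ in the definition of $U$ satisfies
\begin{equation*}
0\neq\big(\mathcal C(H\psi)\big)[\ell]=\sum_n\phi[n]H(n).
\end{equation*}
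By (b), $(t-1)^m$ does not divide $\phi$, and by (a), $z_\ell<m$.

The $m$th smallest of the $z_\ell$ is therefore at most $m-1$. Summing over $m$ gives the last claim.
\end{proof}

\subsection{Proof of the Uncertainty Principle}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We begin with the smallest disc, $\gamma=\omega-1$. Scale $\bu$ so that the $F_\ell$ are integral and $P\neq0$. Then $\A_{\bu,\bv}[\ell,k]=F_\ell(y_k)$ is integral and reduces to $P(\ell,k)$. Lemmas \ref{lem:reduce} and \ref{lem:poly} prove the theorem, unless $P$ is a non-constant polynomial in $X$ or in $Y-cX$, with $c\in\Z_p$. In the latter case we pass to the chirp basis with $2s=c$. By (\ref{eq:chirp}), this preserves the hypothesis and the number of zeros. Since $\tilde\omega=1$, we may thus assume that $\A_{\bu,\bv}[\ell,k]$ is integral and reduces to a non-constant function $\beta[\ell]$ of $\ell$ alone.

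Expand $f_\ell(t)=\sum_{i=0}^{p-1}c_{\ell,i}(t-1)^i$. The points $y_k$ have distinct reductions, so Lagrange interpolation shows that $F_\ell$ is integral and reduces to the constant $\beta[\ell]$. In other words,
\begin{equation}\label{eq:coeff}
\tilde c_{\ell,0}=\beta[\ell],\qquad |c_{\ell,i}|_p\,|\omega-1|_p^{\,i}<1\quad\text{for }i\geq1 .
\end{equation}

Suppose first that all $c_{\ell,i}$ are integral. Then all $f_\ell$ are integral, and hence so is every product $\bu[n]\bw[n']$. Multiply $\bu$ and divide $\bw$ by an entry of $\bw$ of largest $|\cdot|_p$. This leaves the $f_\ell$ unchanged and makes both vectors integral. As $\beta[\ell]$ is the reduction of $f_\ell(1)$, Lemma \ref{lem:unit} applies and proves the theorem.

Suppose now that some $c_{\ell,i}$ is not integral. Choose $\gamma\in\C$ with
\begin{equation*}
|\gamma|_p=\min\big\{|c_{\ell,i}|_p^{-1/i}:\ \ell\in\Z_p,\ i\geq1,\ c_{\ell,i}\neq0\big\},
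\end{equation*}
for instance an $i$th root of $1/c_{\ell,i}$ for a minimizing pair. By (\ref{eq:coeff}), $|\omega-1|_p<|\gamma|_p<1$. For this $\gamma$, the polynomials $F_\ell(Y)=\sum_ic_{\ell,i}\gamma^iY^i$ are integral. The corresponding $P$ involves $Y$, because the minimum is attained. It also involves $X$, because $P(\ell,0)=\beta[\ell]$ is not constant. Since now $\epsilon=0$, neither exception in Lemma \ref{lem:poly} occurs. Lemmas \ref{lem:reduce} and \ref{lem:poly} give $\sum_\ell z_\ell\leq p(p-1)/2$.
\end{proof}

\section{Examples}\label{sec:examples}

This section tests the bounds of Section \ref{sec:prime} against explicit constructions. We fix a transcendental number $\theta$ of modulus one, such as $e^{j}$.

\subsection{Equality in the Uncertainty Principle}\label{sec:equality}

Let $N=p$ be an odd prime, and put
\begin{equation*}
\bu[n]=2^{-n/p}\prod_{i=1}^n(1+\omega^{-i}),\qquad \bv[n]=1/\overline{\bu[n]} .
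\end{equation*}
The sequence $\bu$ is a form of the cyclic quantum dilogarithm \cite{faddeev}. It is $p$-periodic, since $\prod_{i=1}^p(1+\omega^{-i})=2$. For $0\leq\ell\leq p-1$,
\begin{equation*}
\bu[n]\overline{\bv[n-\ell]}=2^{-\ell/p}\prod_{i=0}^{\ell-1}(1+\omega^i\omega^{-n}).
\end{equation*}
The product is a polynomial of degree $\ell$ in $\omega^{-n}$, whose $k$th coefficient reduces to $\binom\ell k$. Hence $\A_{\bu,\bv}[\ell,k]\neq0$ exactly when $0\leq k\leq\ell\leq p-1$. This triangle contains the row $\ell=p-1$ and the line $k=0$, so it meets every line. Its complement has $p(p-1)/2$ points, and Theorem \ref{th:main} is sharp.

\subsection{Injective Windows with Many Zeros}

The preceding example has $\bu\neq\bv$, so it does not show that Corollary \ref{cor:pr} is sharp. The following windows come within a factor of two of the permitted number of zeros.

\begin{theorem}\label{th:quarter}
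Let $N=p\geq5$ be prime, let $2\leq d\leq(p-1)/2$, and define
\begin{equation*}
\bg[n]=1/\Pi(\theta\omega^n),\qquad\Pi(z)=\prod_{i=0}^{d-1}(1-\omega^iz).
\end{equation*}
Then $\bg$ is injective, and $\A_\bg[\ell,k]=0$ exactly when $d\leq\ell\leq p-d$ and $-d<k<d$, modulo $p$. If $2d-1$ is the odd number among $(p\pm1)/2$, there are $(p^2-1)/4$ zeros.
\end{theorem}
\begin{proof}
On the unit circle, $\overline{\Pi(z)}$ is a constant multiple of $z^{-d}\Pi(z)$. Hence $\A_\bg[\ell,k]$ is a non-zero multiple of $\Psi(\theta)$, where
\begin{equation*}
\Psi(z)=\sum_{n=0}^{p-1}\omega^{(d+k)n}\Phi(\omega^nz),\qquad\Phi(z)=\frac1{\Pi(z)\Pi(\omega^{-\ell}z)} .
\end{equation*}
The rational function $\Psi$ has algebraic coefficients, so $\Psi(\theta)=0$ only if $\Psi\equiv0$. The Taylor series of $\Psi/p$ consists of the terms of $\Phi$ whose exponents are congruent to $-k-d$ modulo $p$.

If $d\leq\ell\leq p-d$, the $2d$ factors in the denominator of $\Phi$ are distinct. Then $(1-z^p)\Phi(z)$ is a polynomial of degree $p-2d$, and $\Psi\equiv0$ for $-d<k<d$.

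If $d\leq k\leq p-d$, put $e=p-k-d$, so that $0\leq e\leq p-2d$. The Taylor series of $\Phi$ reduces to that of $(1-z)^{-2d}$. Its coefficient of $z^e$ thus reduces to $\binom{e+2d-1}{e}\neq0$, and $\Psi\not\equiv0$.

If $0\leq\ell<d$, we examine the pole at $z=1$. For $0\leq i<d$, let $\rho_i=\prod(1-\omega^{i'-i})^{-1}$, the product being over $0\leq i'<d$ with $i'\neq i$. Then
\begin{equation*}
\lim_{z\to1}(1-z)^2\Psi(z)=\sum_{i=0}^{d-1-\ell}\omega^{-(d+k)i}\rho_i\rho_{i+\ell}.
\end{equation*}
The number $(d-1)!\,(1-\omega)^{d-1}\rho_i$ reduces to $(-1)^i\binom{d-1}i$. So a multiple of the limit reduces to
\begin{equation*}
\sum_i\binom{d-1}i\binom{d-1}{i+\ell}=\binom{2d-2}{d-1-\ell}\neq0,
\end{equation*}
and again $\Psi\not\equiv0$. The rows $-d<\ell<0$ follow from $|\A_\bg[-\ell,-k]|=|\A_\bg[\ell,k]|$.

For injectivity, we combine phase propagation with a support bound, in the spirit of \cite{bartusel}. Let $\bx$ and $\by$ have the same measurements. By (\ref{eq:relation}), $\bx_\ell=\by_\ell$ for $-d<\ell<d$. In particular, the two signals have the same support $D$. Suppose that at most one of the cyclic steps between consecutive elements of $D$ has length $d$ or more. Then these equalities fix all relative phases.

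Otherwise $0<|D|\leq p-2d+2<p$. For $\ell\neq0$ we then have $D+\ell\neq D$, so $\bx_\ell-\by_\ell$ has at most $p-2d+1$ non-zero entries. Its DFT vanishes at the $p-2d+1$ frequencies $d\leq k\leq p-d$, so it is zero by (\ref{eq:tao}). Hence $\bx\bx^*=\by\by^*$.
\end{proof}

\subsection{Composite Lengths}

We finally show that no bound of the form $R(\bg)\geq cN^2$ with $c>0$ holds for the injective windows of all lengths. For a divisor $d$ of $N$, let $\be_d$ be the Dirac comb that equals one at the multiples of $d$ and zero elsewhere.

\begin{theorem}\label{th:comb}
Let $N=pqr$, where $p$ is prime, $q,r\geq2$, and $p,q,r$ are pairwise coprime. The window
\begin{equation*}
\bg=\be_N+\theta\be_p+\theta^4\be_q+\theta^6\be_r
\end{equation*}
is injective and satisfies $R(\bg)\leq2N^2(1/p+1/q+1/r)$.
\end{theorem}
\begin{proof}
The product $\be_d[n]\be_{d'}[n-\ell]$ is zero unless $\gcd(d,d')$ divides $\ell$. In that case it is a shifted comb of period $\operatorname{lcm}(d,d')$. Hence $\A_{\be_d,\be_{d'}}[\ell,k]\neq0$ exactly when $\gcd(d,d')$ divides $\ell$ and $N/\operatorname{lcm}(d,d')$ divides $k$.

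Now $\A_\bg[\ell,k]$ is a Laurent polynomial in $\theta$ with algebraic coefficients. The non-zero differences of the exponents $0,1,4,6$ are distinct, so each term with $d\neq d'$ carries its own power of $\theta$ and cannot cancel. Therefore $\A_\bg[\ell,k]\neq0$ exactly when one of $p,q,r$ divides $\ell$ or $k$. This gives the bound on the rank.

To recover $\bx$, let $M=qr$ and split the signal into blocks $\bx^{(h)}\in\C^p$, where $\bx^{(h)}[i]=\bx[Mi+ph]$ and $h\in\Z_M$. By (\ref{eq:relation}), we know $\A_\bx$ on the following three sets.
\begin{enumerate}
\item The rows with $M\mid\ell$. They give each block up to a phase of its own.
\item The rows with $p\mid\ell$. They give $\bx^{(h)}[i]\overline{\bx^{(h')}[i]}$ for all $h,h',i$.
\item The entries with $p\mid k$. They are
\begin{equation*}
\A_\bx[Ma+pb,\,p\kappa]=\sum_{h\in\Z_M}\omega^{p^2\kappa h}\sum_{i\in\Z_p}\bx^{(h)}[i]\overline{\bx^{(h-b)}[i-a]} .
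\end{equation*}
Since $\omega^{p^2}$ is a primitive $M$th root of unity, they give all cross-correlations of the blocks. Hence they give $\hat\bx^{(h)}[i]\overline{\hat\bx^{(h')}[i]}$ for all $h,h',i$.
\end{enumerate}
For a non-zero block, (\ref{eq:tao}) shows that more than half of the $2p$ entries of $(\bx^{(h)},\hat\bx^{(h)})$ are non-zero. So for any two non-zero blocks, one of the products in items 2 and 3 is non-zero, and it fixes their relative phase.
\end{proof}

Taking $N=p(p+1)(p+2)$ with $p$ an odd prime gives injective windows with $R(\bg)\leq6N^2/p=O(N^{5/3})$.

\section{Conclusion}\label{sec:conclusion}

For odd prime $N$, we proved a sharp bound on the number of zeros of an STFT that vanishes on no line. It implies that for these lengths no algorithm can recover all signals from a window of rank below $N(N+1)/2$, whereas the LS algorithm uses rank $N^2$. For suitable composite lengths, a vanishing fraction of the full rank is enough.

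For prime $N\geq5$, the largest number of ambiguity zeros of an injective window lies between $(N^2-1)/4$ and $N(N-1)/2$, and we have not determined it exactly. The proof of Theorem \ref{th:main} does not use the symmetry of $\A_\bg$, which may allow an improvement. Our results also leave open prime-power lengths such as $N=2^n$. Finally, the examples establish uniqueness only, and we make no claim about their stability under noise.

\begin{thebibliography}{99}

\bibitem{grohs} P. Grohs, S. Koppensteiner, and M. Rathmair, ``Phase retrieval: Uniqueness and stability,'' \emph{SIAM Review}, vol. 62, 2020.

\bibitem{eldar} Y. C. Eldar, P. Sidorenko, D. G. Mixon, S. Barel, and O. Cohen, ``Sparse phase retrieval from short-time Fourier measurements,'' \emph{IEEE Signal Process. Lett.}, vol. 22, no. 5, 2015.

\bibitem{jaganathan} K. Jaganathan, Y. C. Eldar, and B. Hassibi, ``STFT phase retrieval: Uniqueness guarantees and recovery algorithms,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 10, no. 4, 2016.

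\bibitem{bendory} T. Bendory and Y. C. Eldar, ``A least squares approach for stable phase retrieval from short-time Fourier transform magnitude,'' arXiv:1510.00920, 2015.

\bibitem{bojarovska} I. Bojarovska and A. Flinth, ``Phase retrieval from Gabor measurements,'' \emph{J. Fourier Anal. Appl.}, vol. 22, 2016.

\bibitem{bartusel} D. Bartusel, ``Uncertainty principles as a tool for STFT phase retrieval,'' arXiv:2605.31507, 2026.

\bibitem{dedios} J. de Dios Pont, P. Jaming, L. Liehr, and M. A. Taylor, ``Prescribed holes in the time frequency plane and ptychographic phase retrieval,'' arXiv:2611.40713, 2026.

\bibitem{krahmer} F. Krahmer, G. E. Pfander, and P. Rashkov, ``Uncertainty in time-frequency representations on finite Abelian groups and applications,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, no. 2, pp. 209--225, 2008.

\bibitem{nicola} F. Nicola, ``The uncertainty principle for the short-time Fourier transform on finite cyclic groups: Cases of equality,'' \emph{J. Funct. Anal.}, vol. 284, no. 12, 109924, 2023.

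\bibitem{goldberger} A. Goldberger, S. Kang, and K. A. Okoudjou, ``Towards a classification of incomplete Gabor POVMs in $\mathbb{C}^d$,'' arXiv:2106.01509, 2021.

\bibitem{tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol. 12, pp. 121--127, 2005.

\bibitem{frenkel} P. E. Frenkel, ``Simple proof of Chebotarev's theorem on roots of unity,'' arXiv:math/0312398, 2003.

\bibitem{geil} O. Geil and T. H{\o}holdt, ``Footprints or generalized Bezout's theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 2, pp. 635--641, 2000.

\bibitem{faddeev} L. D. Faddeev and R. M. Kashaev, ``Quantum dilogarithm,'' \emph{Mod. Phys. Lett. A}, vol. 9, pp. 427--434, 1994.

\end{thebibliography}

\end{document}
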